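\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}

\title{A short convergence proof for Tau preconditioned GMRES on all-at-once systems from non-local evolutionary partial differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
All-at-once discretizations of time-fractional equations lead to large nonsymmetric linear systems. For the L1 scheme of order $0<\alpha<1$ on a uniform grid, Huang, Hon, Chou and Lei showed that a Tau preconditioner gives mesh-independent GMRES convergence. They assume that the spatial matrix has a generating function with values in a fixed sector, and that its symmetric part has a spectrally equivalent preconditioner. In this work, we give a short, self-contained proof under these assumptions. We generate the L1 matrix by a function on the whole real line whose argument is $\pm\alpha\pi/2$, and we reduce the convergence estimate to two inequalities that pass directly to Kronecker sums. Our convergence factor is never larger than the one that follows from their lemmas. In particular, we recover their stated factor when the spatial equivalence constants lie in $[1/2,3/2]$, as their proof implicitly requires. An example shows that the stated factor is false if these constants are unrestricted.
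\end{abstract}
\end{frontmatter}

\section{Introduction}

Convergence guarantees for preconditioned Toeplitz solvers are harder to obtain in the nonsymmetric case, where eigenvalues alone do not control the iteration. One remedy is to symmetrize the system by a permutation \cite{PW,Pestana}. Huang, Hon, Chou and Lei \cite{HHCL} instead apply the generalized minimal residual (GMRES) method directly, with a symmetric positive definite (SPD) preconditioner modeled on the symmetric part of the matrix. Their main theorem \cite[Theorem 5.1]{HHCL} concerns the all-at-once system of the L1 scheme and a preconditioner built from Tau matrices. Under a sector condition on the spatial matrix and a spectral equivalence condition on its preconditioner, it bounds the convergence factor independently of the mesh.

The proof in \cite{HHCL} first locates the generating function of the L1 matrix in a sector, by means of an expansion of the analytically continued Lerch transcendent. The same sector had been obtained by Jin, Li and Zhou \cite[Lemma 4]{JLZ} from an expansion of the polylogarithm. Seven further lemmas then lead to separate spectral bounds for the symmetric and skew-symmetric parts of the preconditioned matrix. These bounds are inserted into a GMRES estimate quoted from \cite{ESW}.

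In this work, we replace this chain by four short lemmas, all proved in full. There are two simplifications. First, we do not compute the periodic generating function. The L1 weights are values of the fractional derivative of the hat function, and the hat function has a nonnegative Fourier transform. The L1 matrix is therefore generated on the real line by a nonnegative function times $(-\ii\xi)^\alpha$, and the sector can be read off. Second, we describe a matrix $M$ and its preconditioner $Q$ by the inequalities
\begin{equation}\label{eq:pair}
c\,y^\top Qy\le y^\top My,\qquad
2x^\top My\le C\,x^\top Qx+y^\top My\qquad\text{for all real }x,y.
\end{equation}
They are linear in $(M,Q)$, so they can be checked for space and for time and then added. They also give the GMRES factor $\sqrt{1-c/C}$ in a few lines. No estimate of the skew-symmetric part is needed.

Several ingredients have precedents. The symbol $(\pm\ii\xi)^\alpha$ is a standard tool in the Galerkin analysis of fractional equations \cite{ER}, and the L1 scheme is known to coincide with a piecewise constant discontinuous Galerkin scheme; see \cite{MM} and \cite[Remark 3]{JLZ}. Our GMRES lemma uses the one-step comparison of Eisenstat, Elman and Schultz \cite{EES}, and is a form of the field-of-values bound of Starke \cite{Starke}. The closest general estimate is that of Spillane \cite[Theorem 1]{Spillane}, which uses one condition number and one sector for the whole matrix. Our lemma on Tau matrices is a condensed version of the diagonal dominance argument of Huang, Lin, Ng and Sun \cite{HLNS}, which is also used in \cite{HHCL}.

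The statement of \cite[Theorem 5.1]{HHCL} needs one correction. (We refer throughout to the arXiv version.) Its proof uses the spectral bounds $1/2$ and $3/2$, although its assumptions allow arbitrary spatial equivalence constants. Our Theorem \ref{thm:main} covers arbitrary constants, with a factor at least as good as the one the lemmas of \cite{HHCL} provide. It implies the stated factor when the constants lie in $[1/2,3/2]$. Without any restriction on the constants, the stated factor is false.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:ideal} contains two general lemmas and treats the ideal preconditioner. Section \ref{sec:pde} describes the all-at-once system, and the main theorem is proved in Section \ref{sec:main}. Section \ref{sec:factor}, which is not needed for that proof, examines the stated factor outside the range $[1/2,3/2]$.

\section{Preliminary}\label{sec:prelim}

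All vectors are real, $\|\cdot\|$ is the Euclidean norm, and $\ii^2=-1$. For a real square matrix $M$ we put $\HH(M)=(M+M^\top)/2$, so that $x^\top Mx=x^\top\HH(M)x$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

\subsection{Multilevel Toeplitz matrices and two classical integrals}

Let $D$ be either $[-\pi,\pi]^p$ or $\R^p$, and let $f\in L^1(D)$. The multilevel Toeplitz matrix generated by $f$ is
\[
T_n[f]=\left[\frac1{(2\pi)^p}\int_D f(\theta)\,e^{-\ii\langle j-k,\theta\rangle}\,d\theta\right]_{j,k},
\]
where $j$ and $k$ run over $\prod_{i=1}^p\{1,\dots,n_i\}$. The usual choice is $D=[-\pi,\pi]^p$. We use $D=\R$ for the temporal matrix. With $\hat x(\theta)=\sum_j x_je^{\ii\langle j,\theta\rangle}$, the definition gives
\begin{equation}\label{eq:form}
x^\top T_n[f]\,y=\frac1{(2\pi)^p}\int_D f\,\overline{\hat x}\,\hat y\,d\theta .
\end{equation}
If $T_n[f]$ is real, then taking real parts gives $x^\top T_n[f]x=(2\pi)^{-p}\int_D\RE f\,|\hat x|^2\,d\theta$.

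The hat function $\Lambda(s)=\max\{1-|s|,0\}$ has the Fourier representation
\begin{equation}\label{eq:hat}
\Lambda(s)=\frac1{2\pi}\int_\R F(\xi)e^{-\ii s\xi}\,d\xi,\qquad
F(\xi)=\left(\frac{\sin(\xi/2)}{\xi/2}\right)^2\ge0 .
\end{equation}
For $0<\alpha<1$ and $\RE z\ge0$, with the principal branch of $z^\alpha$,
\begin{equation}\label{eq:euler}
\alpha\int_0^\infty(1-e^{-zs})\,s^{-1-\alpha}\,ds=\Gamma(1-\alpha)\,z^\alpha .
\end{equation}
For $z>0$ this is Euler's integral after an integration by parts. It extends to $\RE z\ge0$ because both sides are holomorphic for $\RE z>0$ and continuous up to the imaginary axis.

\subsection{Tau matrices}

Let $T=[t_{|i-j|}]_{i,j=1}^N$ be a symmetric Toeplitz matrix, and put $t_k=0$ for $k\ge N$. Its Tau approximation \cite{BD} has the entries
\begin{equation}\label{eq:tau}
\tau(T)_{ij}=t_{|i-j|}-t_{d(i,j)},\qquad d(i,j)=\min\{i+j,\;2N+2-i-j\}.
\end{equation}
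It is diagonalized by the discrete sine transform. This makes it cheap to invert, but plays no role in the proofs.

\section{Ideal preconditioner for multilevel Toeplitz systems}\label{sec:ideal}

We begin with the two general lemmas. The first turns a sector condition into a matrix inequality.

\begin{lemma}\label{lem:sector}
Let $M=T_n[f]$ be real, with $\RE f\ge0$ and $|\IM f|\le\eta\RE f$ almost everywhere. Then, for all $x,y$,
\[
2x^\top My\le(1+\eta^2)\,x^\top Mx+y^\top My .
\]
The same holds with $\eta=0$ for every symmetric positive semidefinite $M$.
\end{lemma}

\begin{proof}
Since $|f|\le\sqrt{1+\eta^2}\,\RE f$, we have
\[
2|f|\,|\hat x|\,|\hat y|\le\RE f\,\big((1+\eta^2)|\hat x|^2+|\hat y|^2\big).
\]
Integrate and use \eqref{eq:form}. In the symmetric case, expand $(x-y)^\top M(x-y)\ge0$.
\end{proof}

Consider GMRES, restarted or not, for a nonsingular system $Zv=g$, with iterates $v_k$ and residuals $r_k=g-Zv_k$. Step $k+1$ minimizes the residual over an affine space that contains $v_k+sr_k$ for every real $s$. Hence
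\begin{equation}\label{eq:step}
\|r_{k+1}\|\le\|r_k-sZr_k\|\qquad\text{for all }s\in\R .
\end{equation}

\begin{lemma}\label{lem:gmres}
Let $M$ be real and $Q$ be SPD, and suppose that \eqref{eq:pair} holds with $c,C>0$. Then GMRES for $Z=Q^{-1/2}MQ^{-1/2}$, restarted or not and with any initial guess, satisfies $\|r_k\|\le(1-c/C)^{k/2}\|r_0\|$.
\end{lemma}

\begin{proof}
After a change of variables, \eqref{eq:pair} reads
\[
c\|y\|^2\le y^\top Zy,\qquad 2x^\top Zy\le C\|x\|^2+y^\top Zy .
\]
In particular, $Z$ is nonsingular. The choice $x=Zy/C$ gives $\|Zy\|^2\le C\,y^\top Zy$. Therefore
\[
\Big\|y-\frac1CZy\Big\|^2\le\|y\|^2-\frac1C\,y^\top Zy\le\Big(1-\frac cC\Big)\|y\|^2 .
\]
Apply \eqref{eq:step} with $s=1/C$.
\end{proof}

The result on the ideal preconditioner, \cite[Theorem 3.1]{HHCL}, follows at once.

\begin{theorem}\label{thm:ideal}
Let $A_n=T_n[f]$ be real, with $\RE f>0$ almost everywhere and $\epsilon=\operatorname{ess\,sup}|\IM f/\RE f|<\infty$. Then $A_R=\HH(A_n)$ is SPD, and GMRES for $A_R^{-1/2}A_nA_R^{-1/2}$, restarted or not, satisfies
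\[
\|r_k\|\le\Big(\frac{\epsilon}{\sqrt{1+\epsilon^2}}\Big)^k\|r_0\| .
\]
\end{theorem}

\begin{proof}
A nonzero trigonometric polynomial is nonzero almost everywhere, so $A_R$ is SPD by \eqref{eq:form}. By Lemma \ref{lem:sector}, the pair $(A_n,A_R)$ satisfies \eqref{eq:pair} with $c=1$ and $C=1+\epsilon^2$. Apply Lemma \ref{lem:gmres}.
\end{proof}

\section{Application to non-local evolutionary partial differential equations}\label{sec:pde}

Fix $0<\alpha<1$. The model problem is
\[
\frac1{\Gamma(1-\alpha)}\int_0^t\frac{\partial u(\boldsymbol x,s)}{\partial s}(t-s)^{-\alpha}\,ds
=\mathcal Lu(\boldsymbol x,t)+g(\boldsymbol x,t),\qquad 0<t\le T,
\]
on a box in $\R^d$, with given initial values and zero boundary values. Typical choices of $\mathcal L$ are the Laplacian and sums of Riesz or Riemann--Liouville derivatives.

\subsection{Temporal discretization}

Put $a_k=0$ for $k<0$ and
\begin{equation}\label{eq:ak}
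a_k=(k+1)^{1-\alpha}-k^{1-\alpha}=(1-\alpha)\int_0^1(k+s)^{-\alpha}\,ds\qquad\text{for }k\ge0 .
\end{equation}
The integral shows that $(a_k)_{k\ge0}$ is positive, decreasing and convex, with $a_0=1$. The L1 scheme with $N$ uniform steps replaces the time derivative by $\kappa B$, where
\[
B=[\,l_{i-j}\,]_{i,j=1}^N,\qquad l_k=a_k-a_{k-1},\qquad
\kappa=\frac{(N/T)^\alpha}{\Gamma(2-\alpha)} .
\]
We abbreviate
\[
H=\HH(B),\qquad \tau=\tau(H),\qquad \nu=\tan(\alpha\pi/2).
\]

\subsection{All-at-once system}

Let $G_J\in\R^{J\times J}$ discretize $-\mathcal L$. Collecting all time levels gives
\begin{equation}\label{eq:A}
Au=\mathbf g,\qquad A=G_J\otimes I_N+\kappa\,I_J\otimes B .
\end{equation}
Given a spatial preconditioner $\tilde P$, the preconditioner of \cite{HHCL} is
\begin{equation}\label{eq:P}
P=\tilde P\otimes I_N+\kappa\,I_J\otimes\tau .
\end{equation}
The coefficient $\kappa$ is printed as $\rho$ in the definition of $P$ in \cite{HHCL}, but the convergence analysis there uses $\kappa$.

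\section{Main results}\label{sec:main}

\subsection{Two lemmas on the temporal matrix}

\begin{lemma}\label{lem:L1}
We have $B=T_N[f_\alpha]$ with $D=\R$ and
\[
f_\alpha(\xi)=\Gamma(2-\alpha)\,(-\ii\xi)^\alpha F(\xi).
\]
In particular, $\RE f_\alpha\ge0$ and $|\IM f_\alpha|=\nu\RE f_\alpha$.
\end{lemma}

\begin{proof}
Let $k\in\mathbb Z$. As a function of $s$, $\Lambda'(k-s)$ equals $1$ on $(k,k+1)$, equals $-1$ on $(k-1,k)$, and vanishes outside $[k-1,k+1]$. Using in turn \eqref{eq:ak}, integration by parts, \eqref{eq:hat} and \eqref{eq:euler}, we obtain
\begin{align*}
l_k&=(1-\alpha)\int_0^\infty\Lambda'(k-s)\,s^{-\alpha}\,ds\\
&=\alpha(1-\alpha)\int_0^\infty\big(\Lambda(k)-\Lambda(k-s)\big)s^{-1-\alpha}\,ds\\
&=\frac{\alpha(1-\alpha)}{2\pi}\int_\R F(\xi)e^{-\ii k\xi}\int_0^\infty(1-e^{\ii\xi s})\,s^{-1-\alpha}\,ds\,d\xi
=\frac1{2\pi}\int_\R f_\alpha(\xi)e^{-\ii k\xi}\,d\xi .
\end{align*}
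The boundary terms vanish because $\Lambda$ is bounded and Lipschitz. Fubini's theorem applies because $\int_0^\infty|1-e^{\ii\xi s}|s^{-1-\alpha}\,ds$ is a finite constant times $|\xi|^\alpha$, and $|\xi|^\alpha F(\xi)$ is integrable for $\alpha<1$. The last assertion follows from $F\ge0$ and $(-\ii\xi)^\alpha=|\xi|^\alpha e^{\mp\ii\alpha\pi/2}$ for $\pm\xi>0$.
\end{proof}

\begin{remark}
The second line of the display is Marchaud's formula for the fractional derivative of $\Lambda$; see \cite{SKM}. Summing $f_\alpha$ over its translates by $2\pi\mathbb Z$ produces the series used in \cite{JLZ,HHCL}. That summation mixes the two arguments $\pm\alpha\pi/2$, and \eqref{eq:form} makes it unnecessary.
\end{remark}

\begin{lemma}\label{lem:tau}
The matrix $\tau$ is SPD, and $\frac12\tau\preceq H\preceq\frac32\tau$.
\end{lemma}

\begin{proof}
Put $b_k=a_{k-1}-a_k$ for $1\le k<N$, and $b_k=0$ for all other $k$. Then $b_1\ge b_2\ge\dots\ge0$ and $\sum_kb_k=1-a_{N-1}<1$. By \eqref{eq:tau},
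\[
2H=2I_N-[\,b_{|i-j|}\,],\qquad 2\tau=2H+E,\qquad E_{ij}=b_{d(i,j)} .
\]
On the cycle $\mathbb Z/(2N+2)$, the numbers $|i-j|$ and $d(i,j)$ are the distances from $i$ to $j$ and to $-j$. The points $\pm1,\dots,\pm N$ are distinct, and at most two of them lie at any given distance from $i$. Hence
\begin{equation}\label{eq:row}
\sum_{j=1}^N\big(b_{|i-j|}+E_{ij}\big)\le2\sum_kb_k<2 .
\end{equation}
Also, $d(i,j)>|i-j|$, so $0\le E_{ij}\le b_{|i-j|}$ for $i\ne j$.

Let $s\in\{-1,3\}$. The diagonal entries of $2H+sE$ are at least $2-E_{ii}$, and its off-diagonal entries have modulus $|b_{|i-j|}-sE_{ij}|\le b_{|i-j|}+E_{ij}$. By \eqref{eq:row}, this symmetric matrix is strictly diagonally dominant with positive diagonal, so it is SPD. For $s=-1$ and $s=3$ it equals $2(2H-\tau)$ and $2(3\tau-2H)$, respectively, and the sum of these two matrices is $4\tau$.
\end{proof}

\subsection{Convergence analysis of the practical preconditioner $P$}

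We make the following assumptions, with constants independent of $J$.

\begin{assumption}\label{as:1}
Either $G_J=T_J[w]$, with $\RE w\ge0$ and $|\IM w|\le\mu_\beta\RE w$ almost everywhere, or $G_J$ is symmetric. In the symmetric case we put $\mu_\beta=0$.
\end{assumption}

\begin{assumption}\label{as:2}
The matrix $\tilde P$ is SPD, and $\check a\tilde P\preceq\HH(G_J)\preceq\hat a\tilde P$ with $0<\check a\le\hat a$.
\end{assumption}

Both follow from Assumptions 1 and 2 of \cite{HHCL}. That paper also requires $\tilde P$ to be fast diagonalizable, which affects only the cost, and $\lambda_{\min}(\tilde P)\ge\check c>0$, which we need only in Theorem \ref{thm:onesided}. A symmetric $G_J$ need not be Toeplitz here. As in \cite{HHCL}, let
\[
\check b=\min\{\check a,\tfrac12\},\qquad
\hat b=\max\{\hat a,\tfrac32\},\qquad
\varsigma=\max\{\mu_\beta\hat a,\tfrac32\nu\}.
\]

\begin{theorem}\label{thm:main}
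Let $0<\alpha<1$, let $A$ and $P$ be given by \eqref{eq:A} and \eqref{eq:P}, and let Assumptions \ref{as:1} and \ref{as:2} hold. Then $P$ is SPD, and GMRES for $Z=P^{-1/2}AP^{-1/2}$, restarted or not and with any initial guess, satisfies $\|r_k\|\le\omega^k\|r_0\|$, where
\[
\omega=\sqrt{1-\check b/C}<1,\qquad
C=\max\big\{\hat a(1+\mu_\beta^2),\ \tfrac32(1+\nu^2)\big\}.
\]
The factor $\omega$ is independent of $N$ and $J$, and
\begin{equation}\label{eq:compare}
\omega\le\sqrt{1-\frac{\check b^2}{\check b\hat b+\varsigma^2}} .
\end{equation}
In particular, if $[\check a,\hat a]\subset[\frac12,\frac32]$, then
\begin{equation}\label{eq:omega0}
\omega\le\omega_0:=\sqrt{\frac{2+4\varsigma^2}{3+4\varsigma^2}} .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:sector} and the two assumptions, the pair $(G_J,\tilde P)$ satisfies \eqref{eq:pair} with the constants $\check a$ and $\hat a(1+\mu_\beta^2)$. By Lemmas \ref{lem:sector}, \ref{lem:L1} and \ref{lem:tau}, the pair $(B,\tau)$ satisfies \eqref{eq:pair} with the constants $\frac12$ and $\frac32(1+\nu^2)$. Hence both pairs satisfy it with $\check b$ and $C$.

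Up to a permutation, a Kronecker product with an identity matrix is a direct sum of copies. The inequalities \eqref{eq:pair} are preserved by direct sums and by positive linear combinations of pairs, so they hold for $(A,P)$ with the same constants. The matrix $P$ is SPD because $\tilde P$ and $\tau$ are. Lemma \ref{lem:gmres} now gives $\|r_k\|\le\omega^k\|r_0\|$.

Since $\check b\le\hat a$ and $\check b\le\frac32$, both $\hat a\mu_\beta^2$ and $\frac32\nu^2$ are at most $\varsigma^2/\check b$. Thus $C\le\hat b+\varsigma^2/\check b$, which is \eqref{eq:compare}. For $\check b=\frac12$ and $\hat b=\frac32$, the right-hand side of \eqref{eq:compare} equals $\omega_0$.
\end{proof}

\begin{remark}
The right-hand side of \eqref{eq:compare} is the factor given by Lemmas 3.2, 5.7 and 5.8 of \cite{HHCL}, and $\omega_0$ is the factor stated in Theorem 5.1 there. If $G_J$ is symmetric and $[\check a,\hat a]\subset[\frac12,\frac32]$, then
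\[
1-\omega^2=\frac1{3+3\nu^2},\qquad\text{whereas}\qquad 1-\omega_0^2=\frac1{3+9\nu^2}.
\]
\end{remark}

For completeness, we also derive the one-sided estimate \cite[Theorem 5.2]{HHCL}, by the same comparison of Krylov spaces as in that paper.

\begin{theorem}\label{thm:onesided}
In the setting of Theorem \ref{thm:main}, suppose also that $\lambda_{\min}(\tilde P)\ge\check c>0$. Let $r_k$ and $\hat r_k$ be the residuals of non-restarted GMRES for $P^{-1}Au=P^{-1}\mathbf g$ and $Zv=P^{-1/2}\mathbf g$, with initial guesses related by $u_0=P^{-1/2}v_0$. Then
\[
\|r_k\|\le\check c^{-1/2}\|\hat r_k\|\le\check c^{-1/2}\omega^k\|\hat r_0\| .
\]
\end{theorem}

\begin{proof}
Write $\hat r_k=q(Z)\hat r_0$ with $\deg q\le k$ and $q(0)=1$. Since $P^{-1}A=P^{-1/2}ZP^{1/2}$ and $r_0=P^{-1/2}\hat r_0$, minimality gives
\[
\|r_k\|\le\|q(P^{-1}A)r_0\|=\|P^{-1/2}\hat r_k\| .
\]
Now use $P\succeq\check cI$ and Theorem \ref{thm:main}.
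\end{proof}

\section{The stated factor for other equivalence constants}\label{sec:factor}

We first show that $\omega_0$ is not a valid factor for arbitrary $\check a$ and $\hat a$.

\begin{example}
Fix $\alpha$ and $N$. For $J\ge2$, let $G_J=(J+1)^2\operatorname{tridiag}(-1,2,-1)$, so that $G_J\succeq4I$. Let $q_1,q_2$ be its first two normalized sine eigenvectors, and put
\[
\tilde P=G_J+m\,q_1q_1^\top,\qquad m>0 .
\]
This matrix is diagonalized by the sine transform. For each $m$, all assumptions of \cite{HHCL} hold with $\check c=4$, $\check a=4/(4+m)$ and $\hat a=1$. Moreover, $\varsigma=\frac32\nu$, so $\omega_0$ does not depend on $m$.

Now fix $J$. The subspaces $q_1\otimes\R^N$ and $q_2\otimes\R^N$ are invariant under $A$ and $P$. On the first, $Z\to0$ as $m\to\infty$. On the second, $Z$ is nonsingular and independent of $m$. Take a unit vector $e\in\R^N$, a number $\delta>0$ with $\omega_0\sqrt{1+\delta^2}<1$, and the initial residual $r_0=(q_1+\delta q_2)\otimes e$. Then $Zr_0$ tends to a nonzero vector orthogonal to $q_1\otimes e$. Since $\|r_1\|$ is the distance from $r_0$ to the line spanned by $Zr_0$, we get
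\[
\lim_{m\to\infty}\|r_1\|\ge1>\omega_0\|r_0\| .
\]
Thus $\|r_1\|\le\omega_0\|r_0\|$ fails for all large $m$.
\end{example}

Besides $(1/2,3/2)$, one other explicit spatial interval is quoted in \cite{HHCL}. It is $(3/8,2)$, for a symmetric high-order discretization of the Riesz derivative. The proof in \cite{HHCL} does not give $\omega_0$ in this case, but an estimate of Kantorovich type does.

\begin{proposition}
Let $G_J$ be symmetric, and let Assumption \ref{as:2} hold with $\check a=\frac38$ and $\hat a=2$. Then the residuals in Theorem \ref{thm:main} satisfy $\|r_k\|\le\omega_0^k\|r_0\|$.
\end{proposition}

\begin{proof}
Let $X=\HH(Z)$ and $Y=Z-X$. Take $\|y\|=1$ and put $h=y^\top Zy$. By Assumption \ref{as:2} and Lemma \ref{lem:tau}, $\frac38I\preceq X\preceq2I$. Hence $(2I-X)(X-\frac38I)\succeq0$, and
\[
\|Xy-hy\|^2\le(2-h)\big(h-\tfrac38\big)\le h^2 .
\]
The last step holds because $2h^2-\frac{19}8h+\frac34$ has negative discriminant.

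The matrix $B-H$ is generated by $\ii\IM f_\alpha$. So \eqref{eq:form} and Lemmas \ref{lem:L1} and \ref{lem:tau} give
\[
2x^\top(B-H)z\le\nu^2x^\top Hx+z^\top Hz\le\tfrac32\nu^2x^\top\tau x+z^\top Hz
\qquad(x,z\in\R^N).
\]
Since $A-\HH(A)=\kappa I_J\otimes(B-H)$, summing over the blocks and changing variables gives $2x^\top Yy\le\frac32\nu^2\|x\|^2+h$ for all $x\in\R^{NJ}$. Optimizing over $x$ and using $h\ge\frac38$, we obtain $\|Yy\|^2\le\frac32\nu^2h\le4\nu^2h^2$. Consequently,
\[
\|Zy\|^2=h^2+\|Zy-hy\|^2\le\big(1+(1+2\nu)^2\big)h^2\le(3+9\nu^2)h^2 .
\]
Thus $\min_s\|y-sZy\|^2=1-h^2/\|Zy\|^2\le\omega_0^2$, and \eqref{eq:step} completes the proof.
\end{proof}

\section{Conclusions}

Under the sector and spectral equivalence assumptions on the spatial discretization, mesh-independent convergence of GMRES with the preconditioner of \cite{HHCL} follows from one Fourier integral, one row sum and the two inequalities \eqref{eq:pair}. The resulting factor is valid for all equivalence constants and is never larger than the one supplied by the original lemmas. It implies the originally stated factor when these constants lie in $[1/2,3/2]$, and some restriction on them is necessary for that factor to hold.

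\begin{thebibliography}{99}

\bibitem{BD} D. Bini and F. Di Benedetto, A new preconditioner for the parallel solution of positive definite Toeplitz systems, in: Proc. 2nd ACM Symposium on Parallel Algorithms and Architectures, 1990, pp. 220--223.

\bibitem{EES} S. C. Eisenstat, H. C. Elman and M. H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 20 (1983), 345--357.

\bibitem{ESW} H. C. Elman, D. J. Silvester and A. J. Wathen, Finite Elements and Fast Iterative Solvers, 2nd ed., Oxford University Press, 2014.

\bibitem{ER} V. J. Ervin and J. P. Roop, Variational formulation for the stationary fractional advection dispersion equation, Numer. Methods Partial Differential Equations 22 (2006), 558--576.

\bibitem{HLNS} X. Huang, X.-L. Lin, M. K. Ng and H.-W. Sun, Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations, Numer. Math. Theory Methods Appl. 15 (2022); arXiv:2102.01371.

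\bibitem{HHCL} Y.-Y. Huang, S. Y. Hon, L.-K. Chou and S.-L. Lei, Optimal preconditioners for nonsymmetric multilevel Toeplitz systems with application to solving non-local evolutionary partial differential equations, arXiv:2409.15770, 2024.

\bibitem{JLZ} B. Jin, B. Li and Z. Zhou, Discrete maximal regularity of time-stepping schemes for fractional evolution equations, arXiv:1606.07587.

\bibitem{MM} W. McLean and K. Mustapha, Time-stepping error bounds for fractional diffusion problems with non-smooth initial data, arXiv:1405.2140.

\bibitem{Pestana} J. Pestana, Preconditioners for symmetrized Toeplitz and multilevel Toeplitz matrices, SIAM J. Matrix Anal. Appl. 40 (2019), 870--887.

\bibitem{PW} J. Pestana and A. J. Wathen, A preconditioned MINRES method for nonsymmetric Toeplitz matrices, SIAM J. Matrix Anal. Appl. 36 (2015), 273--288.

\bibitem{SKM} S. G. Samko, A. A. Kilbas and O. I. Marichev, Fractional Integrals and Derivatives: Theory and Applications, Gordon and Breach, 1993.

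\bibitem{Spillane} N. Spillane, Hermitian preconditioning for a class of non-Hermitian linear systems, arXiv:2304.03546.

\bibitem{Starke} G. Starke, Field-of-values analysis of preconditioned iterative methods for nonsymmetric elliptic problems, Numer. Math. 78 (1997), 103--117.

\end{thebibliography}

\end{document}
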